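# A note on generic solvability in infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a typical linear program with infinitely many constraints and finite optimal value has an optimal solution. The decision space is a separable infinite dimensional Banach space, the constraint functionals form a bounded family, and the objective is nonzero. "Typical" refers to Baire category for uniform perturbations of the data. In each of the four scenarios where the constraint functionals can be perturbed, we prove that solvability is generic if and only if the decision space is not isomorphic to a subspace of $c_0$, and that well-posedness is then generic too. This covers $C[0,1]$ and $L_1[0,1]$, which fail the Radon–Nikodým property. We also show that the conclusion cannot be improved to strong uniqueness, and that the class of spaces changes when the constraint functionals are unbounded or fixed.

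**Keywords** Linear programming · Infinite dimensions · Solvability · Generic well-posedness · Subspaces of $c_0$

## 1 Introduction

A linear infinite programming (LIP) problem has the form

$$P:\quad \operatorname*{Inf}_{x\in X}\ \{\langle c,x\rangle : \langle a_t,x\rangle\ge b_t,\ \forall t\in T\},\tag{1}$$

where $X$ is an infinite dimensional Banach space, $T$ is an infinite set, $a_t,c\in X^*$ and $b_t\in\mathbb R$. The infimum may fail to be attained even when the feasible set is bounded and has interior points. Since the data of a model are known only approximately, one would like to know whether this failure is exceptional.

Goberna, López, Ridolfi and Vera de Serio [6] keep $T$ fixed, measure perturbations of $(a,b,c)$ uniformly in $t$, and distinguish seven scenarios according to which data are uncertain. They study the stability of consistency and of the duality gap. We raise a different question about their parameter spaces: *for which spaces $X$ is the typical problem with finite optimal value solvable?*

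The closest result concerns $X=\mathbb R^n$. Goberna, López and Todorov [7] proved that, for bounded families $(a_t)$, the problems with a strongly unique solution contain an open dense subset of the solvable ones. In infinite dimensions, the classical theory perturbs only $c$, over a fixed closed bounded convex set. For separable $X$, generic attainment on all such sets is equivalent to the Radon–Nikodým property (RNP), by results of Phelps, Bourgain and Stegall (see [2, Section 3.5], and [11] for later developments). Typical well-posedness is also known for convex programs whose data range over spaces of convex functions [10], and for convex programs with fixed left-hand sides [9]. To our knowledge, generic solvability of (1) under uniform perturbations of the $a_t$ has not been studied in infinite dimensions.

Our main result, Theorem 9, answers the question for separable $X$, bounded $(a_t)$ and $c\ne\mathbf 0$, in the four scenarios where $a$ is uncertain. The RNP plays no role: **the exceptional spaces are exactly those isomorphic to subspaces of $c_0$.**

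The proof rests on an alternative. If infinitely many constraints are almost active at an almost optimal point, a small tilt of them turns that point into a sharp vertex. Otherwise the problem is locally polyhedral in a uniform way. Then most nearby problems are unsolvable, and the constraints yield an embedding of $X$ into $c_0$.

Section 2 fixes the notation, and Sect. 3 reduces the question to an open set of regular parameters. Sections 4 and 5 treat the two sides of the alternative, and Sect. 6 combines them. Section 7 examines strong uniqueness, unbounded $a$, and deterministic $a$.

## 2 Preliminaries

Throughout, $X$ is a real, separable, infinite dimensional Banach space and $T$ is an arbitrary infinite set. The closed unit balls of $X$ and $X^*$ are $B$ and $B^*$. We identify (1) with $\theta=(a,b,c)$, write $\|a\|_\infty=\sup_t\|a_t\|$, and use the topology given by

$$\|\theta\|_\infty=\max\Big\{\|a\|_\infty,\ \sup_{t\in T}|b_t|,\ \|c\|\Big\}\in[0,+\infty].$$

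**Table 1** The scenarios of [6]

| Scenario | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Uncertain data | $a,b,c$ | $a,b$ | $a,c$ | $b,c$ | $a$ | $b$ | $c$ |

Given a scenario and values for its fixed data, $\Theta$ denotes the set of triples with these fixed data such that

$$\|a\|_\infty<+\infty\quad\text{and}\quad c\neq\mathbf 0 .$$

We do not assume that $b$ is bounded. The set $\Theta$ is open in the corresponding completely metrizable parameter space of [6], so it is a Baire space.

The *slack* $s_t(\theta,x):=\langle a_t,x\rangle-b_t$ satisfies

$$|s_t(\theta',x')-s_t(\theta,x)|\le\|\theta'-\theta\|_\infty(1+\|x'\|)+\|a_t\|\,\|x'-x\|.\tag{2}$$

Let $F(\theta)$ be the feasible set, $\nu(\theta)$ the optimal value, and $\Pi_f$ the set of parameters with finite optimal value. For $\theta\in\Pi_f$ and $\tau>0$, put

$$L_\tau(\theta):=\{x\in F(\theta):\langle c,x\rangle\le\nu(\theta)+\tau\},\qquad T_\tau(\theta,x):=\{t\in T:s_t(\theta,x)\le\tau\}.$$

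A parameter $\theta\in\Pi_f$ is *well-posed* if $\operatorname{diam}L_\tau(\theta)\to0$ as $\tau\downarrow0$. Equivalently, it has a unique solution, to which all minimizing sequences converge. A solution $x$ is *strongly unique*, with constant $\alpha>0$, if $\langle c,z-x\rangle\ge\alpha\|z-x\|$ for all $z\in F(\theta)$. We denote by $\Pi_s$, $\Pi_w$ and $\Pi_{su}$ the sets of parameters that are solvable, are well-posed, and have a strongly unique solution, respectively. Thus

$$\Pi_{su}\subset\Pi_w\subset\Pi_s\subset\Pi_f .$$

We say that *solvability* (*well-posedness*) *is generic* in a scenario if $\Pi_f\setminus\Pi_s$ (respectively, $\Pi_f\setminus\Pi_w$) is meager in $\Theta$ for every choice of the fixed data.

A point $\hat x$ is a *strong Slater point* if $\inf_ts_t(\theta,\hat x)>0$. By (2), the set $\Sigma$ of parameters having such a point is open. The set of *regular* parameters is

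$$\Omega:=\{\theta\in\Sigma\cap\Pi_f: L_1(\theta)\text{ is bounded}\}.$$

For $\theta\in\Omega$, every $L_\tau(\theta)$ is bounded. Indeed, if $\tau\ge1$ and $x_0\in L_{1/2}(\theta)$, then $x_0+(x-x_0)/(2\tau)\in L_1(\theta)$ for all $x\in L_\tau(\theta)$. Moreover, a proper convex combination of a feasible point and a strong Slater point is a strong Slater point. Hence the strong Slater points $x$ with $\langle c,x\rangle<\nu(\theta)+\tau$ are dense in $L_\tau(\theta)$.

## 3 Regular parameters

The first lemma converts perturbations of $c$ into perturbations of $a$.

**Lemma 1** *Let $\theta=(a,b,c)\in\Theta$.*

(i) *If $(a^n,b,c^n)\to\theta$, then there are triples $(\tilde a^n,b,c)\to\theta$ that, for large $n$, are obtained from $(a^n,b,c^n)$ by a linear automorphism of $X$. In particular, optimal values and strong uniqueness are preserved.*

(ii) *In Scenarios 1–5, if $\nu\ge\gamma\in\mathbb R$ on a neighborhood of $\theta$ in $\Theta$, then there is $r>0$ such that $\langle c,x\rangle\ge\gamma+r\|x\|$ for all $x\in F(\theta)$.*

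*Proof* (i) Take $e\in X$ with $\langle c,e\rangle=1$ and let $V_nz:=z+\langle c^n-c,z\rangle e$. Then $V_n$ tends to the identity in norm, and $c\circ V_n=c^n$. For large $n$, put $\tilde a^n_t:=a^n_t\circ V_n^{-1}$. Since $a$ is bounded, $\tilde a^n\to a$ uniformly.

(ii) There is $r>0$ such that $\nu(a,b,c')\ge\gamma$ whenever $\|c'-c\|\le r$. This is immediate in Scenarios 1, 3 and 4, and follows from (i) in Scenarios 2 and 5. Given $x\in F(\theta)$, take $c'=c-rf$ with $f\in B^*$ and $\langle f,x\rangle=\|x\|$. □

Continuity properties like the following are familiar in semi-infinite programming [3]. The proof does not use the boundedness of $a$.

**Lemma 2** *The following statements hold:*

(i) *Given $\theta\in\Sigma$ and $R,\delta>0$, all $\theta',\theta''$ close enough to $\theta$ satisfy*
$$F(\theta')\cap RB\subset F(\theta'')+\delta B.\tag{3}$$
*In particular, $\nu$ is upper semicontinuous on $\Sigma$.*

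(ii) *Given $\theta\in\Omega$ and $\tau,\eta>0$, every $\theta'$ close enough to $\theta$ belongs to $\Omega$ and satisfies*
$$\nu(\theta')\ge\nu(\theta)-\eta,\qquad L_\tau(\theta')\subset L_{2\tau}(\theta)+\eta B .$$

(iii) *$\Omega$ is open, and $\Pi_w\cap\Omega$ is a $G_\delta$ set.*

*Proof* (i) Let $\sigma:=\inf_ts_t(\theta,\hat x)>0$, and take $\lambda\in(0,1)$ with $\lambda(R+\|\hat x\|)\le\delta$. Suppose that $\theta',\theta''$ are within $\rho$ of $\theta$ and that $x\in F(\theta')\cap RB$. The point $z:=(1-\lambda)x+\lambda\hat x$ is within $\delta$ of $x$, and (2) gives

$$s_t(\theta'',z)\ge-2\rho(1+R)+\lambda\big(\sigma-\rho(1+\|\hat x\|)\big).$$

The right-hand side is nonnegative for small $\rho$.

(ii) Choose $R>1$ with $L_{2\tau}(\theta)\subset(R-1)B$, and $0<\delta<\min\{1,\eta\}$ with $\delta\|c\|<\min\{\tau/2,\eta\}$. Put

$$C':=\{x\in F(\theta'):\langle c',x\rangle\le\nu(\theta)+3\tau/2\}.$$

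Let $\theta'$ be close to $\theta$. Applying (3) to a point of $L_{\tau/2}(\theta)$ shows that $C'\cap RB\ne\emptyset$. Applying (3) in the opposite direction gives

$$C'\cap RB\subset L_{2\tau}(\theta)+\delta B\subset\operatorname{int}(RB).$$

Since $C'$ is convex, it lies in $RB$, and so in $L_{2\tau}(\theta)+\delta B$. Hence

$$\nu(\theta')\ge\nu(\theta)-\delta\|c\|-R\|c'-c\|\ge\nu(\theta)-\eta .$$

By (i), also $\nu(\theta')\le\nu(\theta)+\tau/2$, so $L_\tau(\theta')\subset C'$. The case $\tau=1$ shows that $\theta'\in\Omega$.

(iii) By (ii), $\Omega$ is open and $\theta\mapsto\inf_{\tau>0}\operatorname{diam}L_\tau(\theta)$ is upper semicontinuous on $\Omega$. The zero set of this function is $\Pi_w\cap\Omega$. □

**Proposition 3** (Reduction to $\Omega$) *In Scenarios 1, 2 and 4, the set $\Pi_f\setminus\Omega$ is meager. In Scenarios 3 and 5, it is meager once the parameters with $F(\theta)=\{\mathbf 0\}$ are removed.*

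*Proof* Let $\theta\in\Pi_f\setminus\Sigma$. If $b$ is uncertain, replacing each $b_t$ by $b_t-\rho$, with $\rho>0$, gives a parameter in $\Sigma$. If $a$ is uncertain and $\mathbf 0\ne x\in F(\theta)$, the same is achieved by replacing $a_t$ by $a_t+\rho g$, where $\langle g,x\rangle=1$. In both cases $\theta$ belongs to the nowhere dense set $\operatorname{bd}\Sigma$.

Next, $\Pi_f\cap\Sigma$ is the union of the sets $N_k:=\{\theta\in\Sigma:\nu(\theta)\ge-k\}$, $k\in\mathbb N$. These are closed in $\Sigma$ by Lemma 2(i), and $\operatorname{int}N_k\subset\Omega$ by Lemma 1(ii). So each $N_k\setminus\Omega$ is nowhere dense. □

We shall use finitely additive multipliers. Integrals of functionals are understood pointwise on $X$.

**Lemma 4** *For each $\theta\in\Omega$ there is a finite, nonnegative, finitely additive measure $\mu$ on the subsets of $T$ such that $c=\int_Ta_t\,d\mu$ and*

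$$\mu\big(T\setminus T_\rho(\theta,x)\big)\le\rho\quad\text{whenever }0<\rho<1\text{ and }x\in L_{\rho^2}(\theta).\tag{4}$$

*Proof* Let $RB$ contain $L_1(\theta)$ and a strong Slater point. Put $\tilde b_t:=\max\{b_t,-1-R\|a\|_\infty\}$. Then $\tilde b\in\ell_\infty(T)$ and

$$\langle a_t,x\rangle-\tilde b_t\ge\min\{s_t(\theta,x),1\}\quad\text{for }x\in RB .$$

So $(a,\tilde b,c)$ has a strong Slater point. Its feasible set lies between $L_1(\theta)$ and $F(\theta)$, so its optimal value is $\nu(\theta)$.

The slack vector of a strong Slater point is interior to the positive cone of $\ell_\infty(T)$. The Lagrange multiplier theorem [13, Section 8.3, Theorem 1] therefore gives a positive $\mu\in\ell_\infty(T)^*$ with

$$\langle c,z\rangle-\int_T(\langle a_t,z\rangle-\tilde b_t)\,d\mu\ge\nu(\theta)\quad\text{for all }z\in X.$$

An affine function that is bounded below is constant, so $c=\int_Ta_t\,d\mu$. Taking $z=x\in L_{\rho^2}(\theta)$ gives $\rho\,\mu(T\setminus T_\rho(\theta,x))\le\rho^2$. □

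For every $S\subset T$ and every bounded family $a'$, it follows that

$$\Big\|\int_Sa'_t\,d\mu-c\Big\|\le\mu(T)\|a'-a\|_\infty+\mu(T\setminus S)\|a\|_\infty .\tag{5}$$

## 4 Polyhedral parameters

We call $\theta\in\Omega$ *polyhedral* if there is $\varepsilon>0$ such that

$$T_\varepsilon(\theta,x)\text{ is finite for every }x\in L_\varepsilon(\theta).\tag{6}$$

Note that $\varepsilon$ does not depend on $x$. The set of polyhedral parameters is denoted by $\Omega_p$.

**Proposition 5** (Generic unsolvability in $\Omega_p$) *In Scenarios 1, 2, 3 and 5, the set $\Omega_p$ is open, none of its elements has a unique solution, and $\Omega_p\cap\Pi_s$ is meager.*

*Proof* Let $\theta\in\Omega$ satisfy (6), and let $D$ be a countable dense subset of $L_\varepsilon(\theta)$. For $z\in D$, the set $E_z:=T_\varepsilon(\theta,z)$ is finite.

Apply Lemma 2(ii) with $\tau=\varepsilon/2$ and $2\eta\|a\|_\infty\le\varepsilon/4$. For $\theta'$ in a small open neighborhood $V\subset\Omega$ of $\theta$, every $x\in L_{\varepsilon/2}(\theta')$ is within $2\eta$ of some $z\in D$. These points $x$ are uniformly bounded, so after shrinking $V$ we obtain from (2) that

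$$T_{\varepsilon/2}(\theta',x)\subset E_z .$$

Thus $V\subset\Omega_p$.

Suppose now that $x$ solves $\theta'\in V$, and take $z$ as above. If $y\in\bigcap_{t\in E_z}\ker a'_t$, then $x\pm\lambda y$ are feasible for small $\lambda>0$, because the remaining constraints have slack greater than $\varepsilon/2$. Hence $\langle c',y\rangle=0$. Since $X$ is infinite dimensional, $x$ is not the only solution. Moreover, $c'\in\operatorname{span}\{a'_t:t\in E_z\}$.

Consequently $V\cap\Pi_s\subset\bigcup_{z\in D}N_z$, where $N_z$ is the set of parameters for which the finite family formed by $c'$ and $(a'_t)_{t\in E_z}$ is linearly dependent. Each $N_z$ is closed. It has empty interior, because $c'\neq\mathbf 0$ and each $a'_t$ in turn can be moved slightly off the span of $c'$ and the preceding ones. So $V\cap\Pi_s$ is meager. Such sets $V$ cover $\Omega_p$, and the Banach category theorem [12, Theorem 8.29] shows that $\Omega_p\cap\Pi_s$ is meager. □

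The next result is related to the theorem of Godefroy, Kalton and Lancien that separable spaces with an asymptotically uniformly flat norm embed into $c_0$ [8, Theorem 2.4]. We give a direct proof, using the nearest point device from Veech's proof of Sobczyk's theorem [14].

**Proposition 6** (Existence of polyhedral parameters) *A polyhedral triple exists if and only if $X$ is isomorphic to a subspace of $c_0$. In that case there is one with $b\equiv-1$ and any prescribed $c\neq\mathbf 0$.*

*Proof* Let $J:X\to c_0$ be an isomorphic embedding. Use countably many indices for the constraints $\pm(Jx)_n\ge-1$, and put $a_t=\mathbf 0$, $b_t=-1$ for the others. The feasible set is bounded, $\mathbf 0$ is a strong Slater point, and (6) holds with $\varepsilon=1/2$.

Conversely, let $\theta\in\Omega$ satisfy (6). Put $L:=L_\varepsilon(\theta)$ and $d:=\operatorname{diam}L$. Take a strong Slater point $x_0$ with $\langle c,x_0\rangle<\nu(\theta)+\varepsilon$. Add an index $*$ to $T$, and define

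$$g_t:=-\frac{a_t}{s_t(\theta,x_0)}\ \ (t\in T),\qquad g_*:=\frac{c}{\nu(\theta)+\varepsilon-\langle c,x_0\rangle},\qquad p(y):=\sup_{t\in T\cup\{*\}}\langle g_t,y\rangle .$$

The family $(g_t)$ is bounded and $\{p\le1\}=L-x_0$. Therefore $\|y\|/d\le p(y)\le M\|y\|$ for some $M$.

If $p(y)=1$, then $x:=x_0+y\in L$. For $t\in T\setminus T_\varepsilon(\theta,x)$ we have

$$1-\langle g_t,y\rangle=\frac{s_t(\theta,x)}{s_t(\theta,x_0)}\ge\frac{s_t(\theta,x)}{s_t(\theta,x)+d\|a\|_\infty}\ge\frac{\varepsilon}{\varepsilon+d\|a\|_\infty}=:1-q ,$$

where $0\le q<1$. By homogeneity, for every $y\in X$,

$$\langle g_t,y\rangle\le q\,p(y)\quad\text{for all but finitely many }t.\tag{7}$$

The set $Q:=\{h\in X^*:h\le q\,p\}$ is nonempty and $w^*$-compact. With $(z_j)$ dense in $B$, the norm $|f|:=\sum_j2^{-j}|\langle f,z_j\rangle|$ induces the $w^*$ topology on bounded subsets of $X^*$. Let $h_t$ be a point of $Q$ nearest to $g_t$ in this norm.

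By (7), every $w^*$-convergent sequence $(g_{t_n})$ with distinct indices has its limit in $Q$. By sequential compactness, $\{t:|g_t-h_t|>1/k\}$ is then finite for every $k$. So the nonzero terms of the bounded family $(g_t-h_t)$ can be listed as a $w^*$-null sequence $(u_n)$, completed with zeros if necessary.

The operator $Jy:=(\langle u_n,y\rangle)_n$ is bounded from $X$ to $c_0$, and

$$\|Jy\|\ge\sup_t\langle g_t-h_t,y\rangle\ge(1-q)\,p(y)\ge\frac{1-q}{d}\,\|y\| .$$

Hence $J$ is an isomorphic embedding. □

## 5 Non-polyhedral parameters

We now tilt a sequence of almost active constraints so that their limits confine the feasible directions to a cone of Bishop–Phelps type. Only $a$ needs to be changed.

**Lemma 7** *Let $\theta=(a,b,c)\in\Omega\setminus\Omega_p$ with $\nu(\theta)\ne0$. Then $\theta$ is a limit of triples $(a',b,c)$ having a strongly unique solution.*

*Proof* Take $\mu$ from Lemma 4. Let $(f_n)$ be a sequence in $B^*$ all of whose tails are $w^*$-dense in $B^*$. Then $\liminf_n\langle f_n,y\rangle=-\|y\|$ for every $y\in X$.

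Let $0<\rho<1$ with $\rho^2\le|\nu(\theta)|/2$. Since (6) fails for $\varepsilon=\rho^2$, there is $x\in L_{\rho^2}(\theta)$ for which $S:=T_\rho(\theta,x)$ is infinite. We have $|\langle c,x\rangle|\ge|\nu(\theta)|/2$. Put

$$g:=c/\langle c,x\rangle,\qquad \pi y:=y-\langle g,y\rangle x .$$

The norms of $x$, $g$ and $\pi$ are bounded independently of $\rho$, and $\pi x=\mathbf 0$.

For $t\in S$ let $\tilde a_t:=a_t-s_t(\theta,x)g$, so that $\langle\tilde a_t,x\rangle=b_t$. Choose distinct $t_n\in S$ such that $\tilde a_{t_n}$ is $w^*$-convergent, say to $u$. Define

$$a'_t:=\begin{cases}\tilde a_{t_n}+\rho\,f_n\circ\pi,& t=t_n,\\ \tilde a_t,& t\in S\setminus\{t_n:n\in\mathbb N\},\\ a_t,& t\notin S,\end{cases}\qquad\quad c':=\int_Sa'_t\,d\mu+\rho u .$$

Then $\|a'-a\|_\infty=O(\rho)$, and $\|c'-c\|=O(\rho)$ by (4) and (5). In particular, $\langle c',x\rangle\ne0$ for small $\rho$.

The point $x$ is feasible for $(a',b,c')$, and all constraints indexed by $S$ are active at $x$. If $x+y$ is any feasible point, then $\langle a'_t,y\rangle\ge0$ for all $t\in S$. Taking the lower limit along $(t_n)$ gives $\langle u,y\rangle\ge\rho\|\pi y\|$. Therefore

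$$\langle c',y\rangle\ge\rho^2\|\pi y\| .$$

On the other hand, applying $c'$ to $y=\pi y+\langle g,y\rangle x$ gives

$$y=\pi y+\frac{\langle c',y\rangle-\langle c',\pi y\rangle}{\langle c',x\rangle}\,x .$$

These two relations yield $\|y\|\le M\langle c',y\rangle$, with $M$ independent of $y$. So $x$ is a strongly unique solution of $(a',b,c')$. Now let $\rho\downarrow0$, and restore the objective $c$ by Lemma 1(i). □

**Proposition 8** (Generic well-posedness outside $\Omega_p$) *In Scenarios 1, 2, 3 and 5, the set $\Omega\setminus(\Omega_p\cup\Pi_w)$ is meager.*

*Proof* Since $\Omega_p$ is open, its boundary is nowhere dense. By Lemma 2(iii), it suffices to show that $\Pi_w$ meets every nonempty open set $V\subset\Omega\setminus\operatorname{cl}\Omega_p$.

If $\nu(\theta)\ne0$ for some $\theta\in V$, this follows from Lemma 7. Otherwise $\nu\equiv0$ on $V$. For any $\theta\in V$, Lemma 1(ii) then gives $r>0$ with $L_\tau(\theta)\subset(\tau/r)B$ for all $\tau>0$, so $\theta\in\Pi_w$. □

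## 6 Generic solvability

**Theorem 9** (Generic solvability with uncertain $a$) *Let $X$ be a separable infinite dimensional Banach space and $T$ an infinite set. Consider any one of Scenarios 1, 2, 3 and 5, with $a$ bounded and $c\ne\mathbf 0$.*

(i) *For every choice of the fixed data there is a meager set $N\subset\Theta$ such that each $\theta\in\Pi_f\setminus N$ is unsolvable if it is polyhedral, and well-posed otherwise.*

(ii) *The following statements are equivalent:*

  (ii.1) *Solvability is generic.*

  (ii.2) *Well-posedness is generic.*

  (ii.3) *$X$ is not isomorphic to a subspace of $c_0$.*

*Proof* (i) Let $N$ be the union of the meager sets in Propositions 3, 5 and 8. The parameters with $F(\theta)=\{\mathbf 0\}$, left aside in Proposition 3, are well-posed, and so they are not polyhedral by Proposition 5.

(ii) If (ii.3) holds, then $\Omega_p=\emptyset$ by Proposition 6, and (i) gives (ii.2). Clearly (ii.2) implies (ii.1).

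If (ii.3) fails, take the fixed data from the polyhedral triple in Proposition 6. By Proposition 5, $\Omega_p$ is a nonempty open subset of $\Pi_f$ in which $\Pi_s$ is meager. Since $\Theta$ is a Baire space, $\Pi_f\setminus\Pi_s$ is not meager, and (ii.1) fails. □

Condition (ii.3) holds whenever $X^*$ is nonseparable, as for $C[0,1]$ and $L_1[0,1]$. It also holds whenever $X$ has an infinite dimensional reflexive subspace. Thus solvability is generic on $c_0\oplus\ell_2$, but not on its complemented subspace $c_0$.

**Example 10** Consider the problems

$$\operatorname*{Inf}_{x\in C[0,1]}\Big\{\int_0^{1/2}x-\int_{1/2}^1x\ :\ \pm x(s)\ge-1,\ s\in[0,1]\Big\},$$

$$\operatorname*{Inf}_{x\in c_0}\Big\{\sum_{n\ge1}2^{-n}x_n\ :\ \pm x_n\ge-1,\ n\ge1\Big\}.$$

Both are regular, have optimal value $-1$, and have no solution. A generic small perturbation of the constraint functionals alone makes the first problem well-posed. The second is polyhedral, so it remains unsolvable after a generic small perturbation of all its data.

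## 7 Scope of the main theorem

We first show that the finite dimensional conclusion of [7] is false in every space considered here.

**Proposition 11** (Instability of uniqueness) *In Scenario 1, the parameters with more than one solution are dense in $\Omega$, and $\Pi_{su}$ is meager.*

*Proof* Let $\theta\in\Omega$, $0<\rho<1$ and $x\in L_{\rho^2}(\theta)$, and take $\mu$ from Lemma 4. There is a unit vector $y$ with $\int_T|\langle a_t,y\rangle|\,d\mu\le\rho^2$. Otherwise every finite family $(y_i)$ would satisfy

$$\sum_i\|y_i\|\le\rho^{-2}\mu(T)\|a\|_\infty\max_\pm\Big\|\sum_i\pm y_i\Big\| .$$

All unconditionally convergent series in $X$ would then converge absolutely, contrary to the Dvoretzky–Rogers theorem [5].

The set $S:=\{t\in T_\rho(\theta,x):|\langle a_t,y\rangle|\le\rho\}$ satisfies $\mu(T\setminus S)\le2\rho$. Take $h\in B^*$ with $\langle h,y\rangle=1$. For $t\in S$ put $a'_t:=a_t-\langle a_t,y\rangle h$ and $b'_t:=\langle a'_t,x\rangle$. For $t\notin S$ put $a'_t:=a_t$ and $b'_t:=b_t-\rho$. Let $c':=\int_Sa'_t\,d\mu$.

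For small $|\lambda|$, the point $x+\lambda y$ is feasible for $(a',b',c')$ with all constraints in $S$ active, so it is optimal. By (5), $(a',b',c')\to\theta$ as $\rho\downarrow0$. This proves the first claim.

Now let $\theta\in\Omega$ have solutions $x_1\neq x_2$, and let $\theta^n\to\theta$. By Lemma 2, for large $n$ there are $x^n_i\in F(\theta^n)$ with $x_i^n\to x_i$ and $\langle c^n,x^n_i\rangle-\nu(\theta^n)\to0$. So, for fixed $k$ and large $n$, $\theta^n$ has no strongly unique solution with constant $1/k$. The parameters having such a solution are therefore nowhere dense in $\Omega$. Taking the union over $k$ and using Proposition 3 proves the second claim. □

The boundedness of $a$ is also essential, since large coefficients can make the feasible set insensitive to perturbations. We use two classical facts.

- If $X$ has the RNP, the strongly exposing functionals of any nonempty closed bounded convex set are dense in $X^*$ [2, Theorem 3.5.4].
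- If $X$ fails the RNP, some equivalent norm has a nondentable unit ball [4]. As $X$ is separable, the functionals attaining their infimum on this ball form a meager set, by the Bourgain–Stegall theorem [2, Theorem 3.5.5].

**Proposition 12** (Unbounded $a$) *In Scenario 1, drop the condition $\|a\|_\infty<+\infty$ from the definition of $\Theta$. Then generic solvability and generic well-posedness are both equivalent to the RNP of $X$.*

*Proof* In Scenario 1, the proofs of Lemmas 1(ii) and 2 and of Proposition 3 do not use the boundedness of $a$.

Assume the RNP and let $\theta\in\Omega$. Choose $c'$ close to $c$ such that $-c'$ strongly exposes $L_1(\theta)$. Lemma 2(ii), with $\eta\|c\|\le1/2$, gives $L_{1/4}(a,b,c')\subset L_1(\theta)$, so $(a,b,c')$ is well-posed. Thus $\Pi_w\cap\Omega$ is a dense $G_\delta$ subset of $\Omega$, and well-posedness is generic by Proposition 3.

If the RNP fails, write the nondentable ball as $C=\{x:\langle f_k,x\rangle\ge-1,\ k\in\mathbb N\}$. Consider the constraints

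$$\langle nf_k,x\rangle\ge-n-1,\qquad n,k\in\mathbb N,$$

with $a_t=\mathbf 0$ and $b_t=-1$ for any remaining indices. All slacks are at least $1$ on $C$, so $C$ remains feasible under small perturbations. Dividing the perturbed constraints by $n$ and letting $n\to\infty$ shows that no other point becomes feasible. So the feasible set equals $C$ on a nonempty open set of parameters, and solvability is meager in this set. □

Finally, Theorem 9 does not extend to Scenario 4, although the RNP is not necessary there either. Recall that $X$ has the *convex point of continuity property* (CPCP) if every nonempty closed bounded convex set has nonempty relatively weakly open subsets of arbitrarily small diameter. The predual of the James tree space has this property and fails the RNP [1].

**Proposition 13** (Deterministic $a$) *In Scenario 4, with $a$ bounded, the following statements hold:*

(i) *If $X$ contains an isomorphic copy of $c_0$, then solvability is not generic.*

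(ii) *If $X$ has the CPCP, then well-posedness is generic.*

*Proof* (i) By Sobczyk's theorem [14], we may assume that $X=c_0\oplus Y$. Impose $\pm x_n\ge-1$ on the first component and $\langle f_k,y\rangle\ge-1$ on the second, where $(f_k)$ is $w^*$-dense in the unit ball of $Y^*$. Put $a_t=\mathbf 0$, $b_t=-1$ for any remaining indices.

For $\|b'-b\|_\infty<1/2$, the feasible set is nonempty and bounded. At any feasible point, each coordinate $x_n$ with $n$ large can be moved in both directions. So solvability forces $c'$ to vanish on all but finitely many unit vectors of $c_0$. Such functionals form a countable union of proper closed subspaces of $X^*$, which is meager.

(ii) By Lemma 2(iii) and Proposition 3, it suffices to approximate each $\theta\in\Omega$ by elements of $\Pi_{su}$. Let $0<\rho<1$ and $L:=L_{\rho^2}(\theta)$, and take $\eta>0$ with $\eta\|a\|_\infty\le\rho$.

Let $W$ be a nonempty relatively weakly open subset of $L$ with diameter less than $\eta$. It contains a point $x_0$ with $\sigma:=\inf_ts_t(\theta,x_0)>0$. Choose a bounded linear map $\Phi:X\to\mathbb R^m$, having $c$ as a component, such that $L\cap(x_0+\ker\Phi)\subset W$. If $y\in\ker\Phi$ and $\|y\|=\eta$, then $x_0+y$ is infeasible. So some $t$ satisfies $\sigma\le s_t(\theta,x_0)<-\langle a_t,y\rangle\le\rho$. Hence

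$$\sup\{-\langle a_t,y\rangle:t\in T_\rho(\theta,x_0)\}\ge\frac\sigma\eta\|y\|\quad\text{for }y\in\ker\Phi.\tag{8}$$

In particular, $Z:=\bigcap\{\ker a_t:t\in T_\rho(\theta,x_0)\}$ is finite dimensional. Let $x$ be an extreme point of the set of minimizers of $c$ on the compact set $L\cap(x_0+Z)$. Put

$$S:=T_\rho(\theta,x)\supset T_\rho(\theta,x_0),\qquad A_Sy:=(\langle a_t,y\rangle)_{t\in S},\qquad K:=\{y:A_Sy\ge0\}.$$

If $A_Sy=0$, then $y\in Z$ and $x\pm\lambda y$ are feasible for small $\lambda$, so $y=\mathbf 0$ by the choice of $x$. Thus $A_S:X\to\ell_\infty(S)$ is injective. By (8) it is bounded below on a closed subspace of finite codimension, and hence on $X$. For $y,y'\in K$ we have $\|A_S(y+y')\|_\infty\ge\|A_Sy\|_\infty$. So there is $\beta>0$ with

$$\|y+y'\|\ge\beta\|y\|\quad\text{for }y,y'\in K .$$

Next, write $y\in K$ as $y_1+y_2$, with $y_1\in\ker\Phi$ and $y_2$ in a fixed complement of $\ker\Phi$. Since $-\langle a_t,y_1\rangle\le\|a\|_\infty\|y_2\|$ for $t\in S$, (8) gives a constant $M$ such that $\|y\|\le M\|\Phi y\|$ on $K$.

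By Carathéodory's theorem, each point of $\operatorname{conv}\{\Phi y:y\in K,\ \|y\|=1\}$ is the image of a convex combination of $m+1$ unit vectors of $K$. The last two inequalities show that its norm is at least $\beta/(M(m+1))$. Separation in $\mathbb R^m$ now yields $u\in B^*$ and $\alpha>0$ with $\langle u,y\rangle\ge\alpha\|y\|$ on $K$.

Put $b'_t:=\langle a_t,x\rangle$ for $t\in S$ and $b'_t:=b_t$ otherwise. With $\mu$ from Lemma 4, put $c':=\int_Sa_t\,d\mu+\rho u$. The feasible set of $(a,b',c')$ contains $x$ and lies in $x+K$, so $x$ is a strongly unique solution. By (4) and (5), $(a,b',c')\to\theta$ as $\rho\downarrow0$. □

Proposition 13 is not a characterization: for instance, it does not decide Scenario 4 for $L_1[0,1]$. We also leave open Scenario 6 and the case of nonseparable decision spaces.
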